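\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\dist}{dist}
\def\real{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Simultaneous performance bounds for first-order methods:
improving Nesterov's bound at every queried point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal step sizes of Drori and Teboulle roughly halve the worst-case error of
Nesterov's method on smooth convex functions, at one iteration fixed in advance. We
determine how much can be gained at all the queried points together. We consider
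deterministic first-order methods that know the Lipschitz constant $L$ but not the initial
distance $R$ to the optimal set. Among all sequences of error bounds that are nowhere weaker
than the standard bound for Nesterov's method, we characterize exactly those that a single
method can guarantee. The test is a scalar recursion, the same in every dimension, and each
sequence that passes it is the exact worst case of an explicit fixed-step method. One of
these methods needs no horizon, has a strictly smaller worst-case error than Nesterov's method
after every step, and is lexicographically optimal. The gain cannot persist, however: an
eventual bound $2(1-\delta_k)LR^2/k^2$ with $0\le\delta_k<1$ requires
$\sum_k\delta_k/k<\infty$, and this condition is sufficient when $\limsup_k\delta_k<1/2$. In
particular, Nesterov's asymptotic constant $2$ is optimal in this model.
\medskip

\noindent{\bf Keywords:} Performance Estimation, Smooth Convex Minimization, Lower
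Complexity Bounds, Anytime Guarantees, Fast Gradient Schemes, Optimized Gradient Method.
\end{abstract}

\section{Introduction}

First-order methods are a standard tool for large convex problems, and much of their theory
concerns the worst-case error after a prescribed number $N$ of steps. For smooth convex
minimization in high dimension, the smallest such error is known exactly. Drori and Teboulle
\cite{DT} expressed the worst case of a method as a Performance Estimation Problem (PEP). By
optimizing a relaxation of it over the step sizes, they found numerically an $N$-step method
whose bound is about half that of Nesterov's fast gradient method (FGM) \cite{Nes83}. Kim and
Fessler \cite{KF16} obtained this method in closed form and named it the optimized gradient
method (OGM). Drori \cite{Drori} proved that it is optimal in dimension $d\ge N+1$. Grimmer, Jo
and Park \cite{GJP} showed that in high dimension it is the only optimal fixed-step method.

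In the oracle model used in \cite{DT}, a method generates a single sequence. The point $x_k$ is
both its answer after $k$ oracle calls and the place where it calls the oracle next. The
advantage of OGM is confined to the last point of this sequence. Indeed, let
\begin{equation}\label{E:t}
 t_0=1,\qquad t_k^2-t_k=t_{k-1}^2,\quad t_k>1\qquad(k\ge1).
\end{equation}
The queried points of FGM satisfy
\begin{equation}\label{E:nes}
 f(x_k)-f^*\le \frac{LR^2}{2t_k^2}\le\frac{2LR^2}{(k+2)^2},
\end{equation}
see \cite{KF16}, whereas on a quadratic function the error of OGM equals $LR^2/(2t_k^2)$ at
every $k<N$ \cite[Proposition 3.2]{KF17}. We refer to the first inequality in \eqref{E:nes} as
\emph{Nesterov's bound}.

This work replaces the single objective of the design problem in \cite[Section 5]{DT} by one
objective per iterate. Given targets $\theta_k\ge t_k$, we ask whether one method can
guarantee
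\begin{equation}\label{E:target}
 f(x_k)-f^*\le\frac{LR^2}{2\theta_k^2}\qquad\text{for all }1\le k\le N,
\end{equation}
where $N$ may be infinite. For deterministic methods that are not given $R$, we answer this
completely. Such a method exists if and only if
\[
 \theta_k^2-\theta_k\le 2u_{k-1}\quad(1\le k\le N),\qquad\text{where}\quad
 u_0=1,\quad u_k=\Big(1+\frac1{\theta_k}\Big)u_{k-1}+1 .
\]
The condition is necessary even for adaptive methods on the real line. When it holds, an
explicit fixed-step method meets the targets in every dimension. Three consequences follow,
all in the same model.
\begin{itemize}
\item Equality at each step gives the recursion $\theta_k^2-\theta_k=\theta_{k-1}^2+1$. The
resulting method has no horizon and beats the exact worst case of FGM at every $k\ge1$. No
method can improve on it at one iterate without being worse at an earlier one.
\item An eventual bound $CLR^2/k^2$ at the queried points forces $C\ge2$. More precisely, a
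series test governs how slowly a relative gain over $2LR^2/k^2$ may decay.
\item The largest factor by which Nesterov's bound can be improved at all of $x_1,\dots,x_N$ is
$1+(1+o(1))/\log_2N$. For $x_N$ alone, OGM gains a factor $2-o(1)$.
\end{itemize}
It matters that the points being judged are the queried ones. A method that reports a second,
unqueried sequence keeps the factor two without knowing $N$, as the primary sequence of OGM
shows \cite[Theorem 3.1]{KF17}.

The closest earlier lower bound is due to Vernimmen and Glineur \cite{VG}. They found the
optimal asymptotic constant for the last \emph{gradient norm} of nonadaptive horizon-free
methods. Their proof follows the record displacement of a method on a one-sided Huber function
and plays slow progress against overshooting. For gradient descent, arguments of this kind
appear in \cite{KS,TFZH}. Our lower bound applies the same two tests to function values, and
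that device is not ours. The main contribution here is the converse: for targets no weaker than
Nesterov's bound, these one-dimensional tests are the \emph{only} obstruction, exactly and for
every $N$. Earlier upper bounds analyze given momentum schemes, such as the generalized OGM
family \cite{KF18}, or FGM itself, whose exact worst case was conjectured in \cite{THG} and
proved in \cite{Peppy}. In the nonsmooth setting, Zoll and Grimmer \cite{ZG} showed that no
fixed-step subgradient method is optimal at all horizons.

Section~\ref{S:problem} fixes the model and describes the approach. In
Section~\ref{S:upper} we construct a method from the targets and bound its errors.
Section~\ref{S:lower} gives the lower bound and the characterization, and
Section~\ref{S:best} derives the three consequences. A matrix inequality on which the
construction rests is proved in the appendix.

\paragraph{Notation.} We write $f'$ for the gradient, $\|\cdot\|$ for the Euclidean norm, and
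$s_+=\max(s,0)$. The letter $\nu$ denotes a fixed unit vector of $\real^d$. When $N=\infty$, the
range $1\le k\le N$ means all $k\ge1$. We use the following consequences of \eqref{E:t} without
comment:
\[
 \frac k2+1\le t_k\le k+1,\qquad \sum_{i=0}^kt_i=t_k^2,\qquad
 \frac{t_{k-1}^2}{t_k^2}=1-\frac1{t_k},\qquad \Big(1+\frac1{t_k}\Big)t_{k-1}^2=t_k^2-1 .
\]

\section{The Simultaneous Problem and the Approach}\label{S:problem}

\subsection{The Model and Its Assumptions}

Fix $L>0$ and $d\ge1$. Let $\mathcal F_L(\real^d)$ be the class of convex functions on
$\real^d$ that have an $L$-Lipschitz gradient and a nonempty set $X_*(f)$ of minimizers. The
minimal value is denoted by $f^*$.

A \emph{method} $\cA$ is any deterministic rule that computes $x_k$ from $x_0$ and the oracle
answers $(f(x_i),f'(x_i))$, $i<k$. The rule may depend on $L$, $d$, $k$ and the targets. It need
not be continuous or stay in the span of the gradients. Its worst-case error at step $k$ is
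\begin{equation}\label{E:eps}
 \eps_k(\cA)=\sup\left\{\frac{f(x_k)-f^*}{L\,\dist(x_0,X_*(f))^2}:\
 f\in\mathcal F_L(\real^d),\ x_0\notin X_*(f)\right\}.
\end{equation}
The supremum runs over all initial distances, and this is what we mean by saying that $R$ is not
given. We make no claim about randomized methods, or about adaptive methods that are required
to work only for one known value of $R$.

As in \cite{DT}, the class FO consists of the fixed-step methods
\[
 x_{k+1}=x_k-\frac1L\sum_{j=0}^kh^{(k+1)}_jf'(x_j).
\]
These commute with a rescaling of the space. Hence knowing $R$ is of no use to them, and
$LR^2\eps_k(\cA)$ is the value of their unrelaxed PEP.

We call a sequence $(\theta_k)_{1\le k\le N}$ with $\theta_k\ge1$ \emph{attainable} in
$\real^d$ if some method has $\eps_k(\cA)\le1/(2\theta_k^2)$ for all $1\le k\le N$. With each
sequence of targets we associate the increasing sequence
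\begin{equation}\label{E:u}
 u_0=1,\qquad u_k=\Big(1+\frac1{\theta_k}\Big)u_{k-1}+1,
\end{equation}
and the two conditions
\begin{align}
 \theta_k^2-\theta_k&\le 2u_{k-1}\qquad(1\le k\le N),\tag{A}\label{C:A}\\
 \theta_k^2-\theta_k&\ge u_{k-1}\phantom{2}\qquad(1\le k\le N).\tag{B}\label{C:B}
\end{align}

\subsection{Outline of the Approach}

Let $L=1$ and suppose a method runs down a line of slope $-1$. If it advances too fast, the
function may turn upward just ahead, and the next query overshoots. This limits its
displacement after $k$ steps to $u_k-1$. If it has not advanced far, the line may continue, and
the error is again large. Together these observations give \eqref{C:A}.

To match this bound, a method must move at exactly the permitted speed on the line, and must do
no worse on any other function. The analysis of OGM rests on an auxiliary point $z_k$, to which
one multiple of the new gradient is added per step. We instead rebuild $z_k$ at each step from a
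new solution of the dual PEP, with multipliers chosen so that the resulting estimate is tight on
the line. The difficulty is to show that these multipliers are dual feasible. Condition
\eqref{C:B} makes the zeros and poles of a certain rational function interlace, and this
reduces feasibility to one inequality with two parameters.

\section{A Family of First-Order Methods with Prescribed Bounds}\label{S:upper}

\subsection{The Algorithm and Two Examples}

Given the targets, define $\lambda_{k,-1}=0$, $\lambda_{k,k}=1$ and
\begin{equation}\label{E:lambda}
 \lambda_{k,j}=\frac{2u_{k-1}-(1-1/\theta_k)u_j}{2u_k-u_j}\,\lambda_{k-1,j},
 \qquad 0\le j<k .
\end{equation}
Since $(u_k)$ increases, $\lambda_{k,j}>0$ for $0\le j\le k$. The following \emph{targeted
gradient method} belongs to FO.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{{\bf Algorithm TGM}
\begin{enumerate}
\setcounter{enumi}{-1}
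\item Input: $f\in\mathcal F_L(\real^d)$, $x_0\in\real^d$, targets $(\theta_k)_{1\le k\le N}$.
\item For $0\le k<N$ compute:
\begin{enumerate}
\item $y_k=x_k-\frac1Lf'(x_k)$,
\item $z_k=x_0-\frac{2u_k}{L}\sum_{j=0}^k(\lambda_{k,j}-\lambda_{k,j-1})f'(x_j)$,
\item $x_{k+1}=\big(1-\frac1{\theta_{k+1}}\big)y_k+\frac1{\theta_{k+1}}z_k$.
\end{enumerate}
\end{enumerate}}}
\medskip

The point $x_k$ depends only on the targets $\theta_1,\dots,\theta_k$. Like a general member of
FO, the algorithm stores all past gradients. Recomputing the auxiliary point from the whole
history is also a feature of the subgame perfect method of Grimmer, Shu and Wang \cite{GSW},
which does so by solving a convex program in the observed data. Here the weights are explicit
and independent of $f$.

\begin{example}\label{X:ogm}
\textbf{The optimized gradient method.} Take $\theta_k=t_k$ for $k<N$ and
$\theta_N^2-\theta_N=2t_{N-1}^2$. For $k<N$ we get $u_k=t_k^2$ and
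$\lambda_{k,j}=t_j^2/t_k^2$, so $z_k=x_0-\frac2L\sum_{j\le k}t_jf'(x_j)$. This is OGM. Condition
\eqref{C:B} is tight before the last step, and \eqref{C:A} is tight at the last step.
\end{example}

\begin{example}
\textbf{The gradient method.} Formally setting $1/\theta_k=0$ gives $x_{k+1}=y_k$, $u_k=k+1$
and $\lambda_{k,i-1}=i/(2k+2-i)$. Up to a shift by one in the denominator, these are the
multipliers used for the gradient method in \cite[Theorem 3.1]{DT}. Thus \eqref{E:lambda}
interpolates between that dual solution and the one for OGM.
\end{example}

\subsection{A Performance Estimate at Every Iterate}

After dividing $f$ by $L$ and translating, we may assume in the proofs of this subsection that
$L=1$ and $x_0=0$. Fix $x_*\in X_*(f)$ and put
\[
 g_i=f'(x_i),\qquad y_i=x_i-g_i,\qquad F_i=f(x_i)-f^*-\tfrac12\|g_i\|^2 ,
\]
so that $g_*=0$, $y_*=x_*$ and $F_*=0$. Every convex function with a $1$-Lipschitz gradient
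satisfies
\[
 f(x)\ge f(y)+\ip{f'(y)}{x-y}+\tfrac12\|f'(x)-f'(y)\|^2\qquad(x,y\in\real^d),
\]
see \cite[Theorem 2.1.5]{NesBook}. In our variables this reads
\begin{equation}\label{E:interp}
 F_j\le F_i+\ip{g_j}{y_j-y_i},\qquad i,j\in\{*,0,1,\dots\}.
\end{equation}
The case $j=*$ gives $F_i\ge0$. Apart from this, we use only the cases $i=j-1$ and $i=*$, which
are the constraints kept in the relaxation (Q$'$) of \cite{DT}.

We first compute the coefficients of the points $y_k$.

\begin{lemma}\label{L:W}
Let $W_{k,j}=(2u_k-u_j)\lambda_{k,j}$ for $0\le j\le k$, and let $W_{k,-1}=0$. Then
$W_{k,k}=u_k$ and
\[
 y_k=-\sum_{j=0}^k(W_{k,j}-W_{k,j-1})\,g_j .
\]
\end{lemma}

\begin{proof}
The identity $W_{k,k}=u_k$ and the case $k=0$ are immediate. Let $k\ge1$ and $w=1/\theta_k$. For
$0\le j<k$, \eqref{E:lambda} gives
\[
 (1-w)W_{k-1,j}+2wu_{k-1}\lambda_{k-1,j}
 =\big(2u_{k-1}-(1-w)u_j\big)\lambda_{k-1,j}=W_{k,j}.
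\]
Hence, by induction, $x_k=-\sum_{j<k}(W_{k,j}-W_{k,j-1})g_j$. The case $j=k-1$ also shows that
$W_{k,k-1}=(1+w)u_{k-1}=W_{k,k}-1$. Subtracting $g_k$ from $x_k$ therefore gives the claim.
\end{proof}

The multipliers have a product form. Put
\[
 \alpha_m=\frac1{2u_m},\qquad \beta_m=\frac{1-1/\theta_m}{2u_{m-1}} .
\]
By \eqref{E:u}, the inequality $\alpha_m\le\beta_m$ is equivalent to
$u_{m-1}\le(1-\theta_m^{-2})u_{m-1}+1-\theta_m^{-1}$, that is, to
$u_{m-1}\le\theta_m^2-\theta_m$. Under \eqref{C:B} we thus have
\begin{equation}\label{E:interlace}
 \alpha_m\le\beta_m\le\alpha_{m-1}.
\end{equation}
For a fixed $k$, define
\[
 E_i(s)=\prod_{m=i+1}^k\frac{1-\alpha_ms}{1-\beta_ms},\qquad 0\le i\le k,\quad 0\le s\le u_i ,
\]
so that $E_k=1$. Recursion \eqref{E:lambda} says that
$\lambda_{m-1,j}/\lambda_{m,j}=\frac{u_m}{u_{m-1}}\cdot\frac{1-\alpha_mu_j}{1-\beta_mu_j}$.
Multiplying over $m$, we obtain
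\begin{equation}\label{E:ratio}
 \frac{\lambda_{i,j}}{\lambda_{k,j}}=\frac{u_k}{u_i}E_i(u_j),\qquad 0\le j\le i\le k .
\end{equation}

\begin{lemma}\label{L:mix}
Assume \eqref{C:B} and fix $k$.
\begin{enumerate}
\item[(i)] Each $E_i$ is a convex combination of functions $1/(1-bs)$ with $b\in[0,\alpha_i]$.
\item[(ii)] For $1\le m\le k$, the difference $E_{m-1}-E_m$ is a nonnegative combination of
functions $s/\big((1-as)(1-bs)\big)$ with $a,b\in[0,\alpha_{m-1}]$.
\item[(iii)] $0<\lambda_{k,0}\le\lambda_{k,1}\le\dots\le\lambda_{k,k}=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $i=k$ take $b=0$. Suppose the claim holds for $i=m\ge1$, and let $b\in[0,\alpha_m]$. By
\eqref{E:interlace} we can write $\alpha_m=\mu b+(1-\mu)\beta_m$ with $\mu\in[0,1]$. Then
\[
 \frac{1-\alpha_ms}{1-\beta_ms}\cdot\frac1{1-bs}=\frac{\mu}{1-\beta_ms}+\frac{1-\mu}{1-bs}.
\]
Both $b$ and $\beta_m$ lie in $[0,\alpha_{m-1}]$, so the claim holds for $i=m-1$.

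(ii) This follows from (i), \eqref{E:interlace} and the identity
\[
 E_{m-1}(s)-E_m(s)=\frac{(\beta_m-\alpha_m)s}{1-\beta_ms}\,E_m(s).
\]

(iii) If $0\le b\le1/(2u_j)$, then $s(1-bs)$ increases on $(0,u_j]$. By (i), the function
$E_j(s)/s$ therefore decreases there. By (ii), $E_{j-1}\ge E_j$ on $[0,u_{j-1}]$. Using
\eqref{E:ratio} with two equal indices, we get for $1\le j\le k$
\[
 \frac1{u_k\lambda_{k,j-1}}=\frac{E_{j-1}(u_{j-1})}{u_{j-1}}
 \ge\frac{E_j(u_{j-1})}{u_{j-1}}\ge\frac{E_j(u_j)}{u_j}=\frac1{u_k\lambda_{k,j}}.\qedhere
\]
\end{proof}

Part (iii) provides the sign constraints of the dual problem. Its semidefinite constraint will
follow from part (ii) and the next inequality, which is proved in the appendix.

\begin{lemma}\label{L:kernel}
Let $0<u_0<\dots<u_n$ be arbitrary, let $a,b\in[0,1/(2u_n)]$, and set
\begin{equation}\label{E:H}
 H_{ij}=\begin{cases}u_i/u_j,& i\le j,\\ 2-u_j/u_i,& i\ge j.\end{cases}
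\end{equation}
Then for all $\xi_0,\dots,\xi_n\in\real^d$,
\[
 \sum_{i,j=0}^nH_{ij}\,\frac{u_j}{(1-au_j)(1-bu_j)}\,\ip{\xi_i}{\xi_j}\ge0 .
\]
\end{lemma}

We can now prove the central estimate. It has the form of the potential used for OGM in
\cite{AST,PPR}. What is new is that it holds with the weight $2u_k$, which is exact for constant
gradients, for every sequence satisfying \eqref{C:B}.

\begin{lemma}\label{L:potential}
Assume \eqref{C:B}. Then for $0\le k<N$, Algorithm TGM satisfies
\begin{equation}\label{E:potential}
 2u_kF_k+\tfrac12\|z_k-x_*\|^2\le\tfrac12\|x_*\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$ and abbreviate $\lambda_j=\lambda_{k,j}$. Let $\Delta_j=g_j-g_{j+1}$ for $j<k$, and let
$\Delta_k=g_k$. Then $g_i=\sum_{j=i}^k\Delta_j$. Substituting this in the definition of $z_k$
and in Lemma~\ref{L:W} gives
\begin{equation}\label{E:abel}
 z_k=-2u_kq,\qquad q:=\sum_{j=0}^k(\lambda_j-\lambda_{j-1})g_j=\sum_{j=0}^k\lambda_j\Delta_j,
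 \qquad y_i=-\sum_{j=0}^kW_{i,\min(i,j)}\Delta_j
\end{equation}
for $0\le i\le k$.

From \eqref{E:interp} take the inequalities
\begin{align*}
 F_i&\le F_{i-1}+\ip{g_i}{y_i-y_{i-1}}&&\text{with weight }\lambda_{i-1},&&1\le i\le k,\\
 F_i&\le\ip{g_i}{y_i-x_*}&&\text{with weight }\lambda_i-\lambda_{i-1},&&0\le i\le k.
\end{align*}
The weights are nonnegative by Lemma~\ref{L:mix}(iii). In the sum, the values
$F_0,\dots,F_{k-1}$ cancel. Reading $\lambda_{-1}y_{-1}$ as $0$, we are left with
\[
 F_k\le\sum_{i=0}^k\ip{g_i}{\lambda_iy_i-\lambda_{i-1}y_{i-1}}-\ip{q}{x_*}
 =\sum_{i=0}^k\lambda_i\ip{\Delta_i}{y_i}-\ip{q}{x_*}.
\]
Since $\frac12\|z_k-x_*\|^2-\frac12\|x_*\|^2=2u_k\big(u_k\|q\|^2+\ip q{x_*}\big)$, it suffices to
show that
\[
 Q:=-\frac1{u_k}\sum_{i=0}^k\lambda_i\ip{\Delta_i}{y_i}-\|q\|^2\ge0 .
\]

Let $H$ be given by \eqref{E:H}. We claim that
\[
 \frac{W_{i,\min(i,j)}}{u_k\lambda_j}=H_{ij}\,E_{\max(i,j)}(u_j),\qquad 0\le i,j\le k .
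\]
For $i\le j$, the numerator is $u_i$, and $1/(u_k\lambda_j)=E_j(u_j)/u_j$ by \eqref{E:ratio}. For
$i\ge j$, the numerator is $(2u_i-u_j)\lambda_{i,j}$, and \eqref{E:ratio} applies directly. This
proves the claim. Setting $\xi_j=\lambda_j\Delta_j$ and using \eqref{E:abel}, we find
\[
 Q=\sum_{i,j=0}^k\big(H_{ij}E_{\max(i,j)}(u_j)-1\big)\ip{\xi_i}{\xi_j}
 =\sum_{i,j=0}^kH_{ij}\big(E_{\max(i,j)}(u_j)-1\big)\ip{\xi_i}{\xi_j},
\]
where the second equality holds because $H_{ij}+H_{ji}=2$. Finally, the telescoping sum
$E_n-1=\sum_{m=n+1}^k(E_{m-1}-E_m)$ yields
\[
 Q=\sum_{m=1}^k\ \sum_{i,j=0}^{m-1}H_{ij}\,\big(E_{m-1}(u_j)-E_m(u_j)\big)\ip{\xi_i}{\xi_j}.
\]
Each inner sum is nonnegative by Lemma~\ref{L:mix}(ii) and Lemma~\ref{L:kernel} with $n=m-1$.
\end{proof}

The argument that treats the last step of OGM \cite{AST,PPR} can now be applied at every step.

\begin{theorem}\label{T:upper}
Suppose the targets satisfy \eqref{C:A} and \eqref{C:B}. For every $d\ge1$,
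$f\in\mathcal F_L(\real^d)$ and $x_*\in X_*(f)$, the points generated by Algorithm TGM satisfy
\[
 f(x_k)-f^*\le\frac{L\|x_0-x_*\|^2}{2\theta_k^2},\qquad 1\le k\le N .
\]
\end{theorem}

\begin{proof}
Write $\theta=\theta_k$. Add the inequalities \eqref{E:interp} for $(i,j)=(k-1,k)$ and $(*,k)$,
with weights $\theta^2-\theta$ and $\theta$ respectively. Since
$\theta^2y_k=(\theta^2-\theta)y_{k-1}+\theta z_{k-1}-\theta^2g_k$, the result is
\[
 \theta^2F_k\le(\theta^2-\theta)F_{k-1}+\theta\ip{g_k}{z_{k-1}-x_*}-\theta^2\|g_k\|^2 .
\]
Adding $\frac12\theta^2\|g_k\|^2$ to both sides, we obtain
\begin{align*}
 \theta^2\big(f(x_k)-f^*\big)
 &\le(\theta^2-\theta)F_{k-1}+\tfrac12\|z_{k-1}-x_*\|^2-\tfrac12\|z_{k-1}-x_*-\theta g_k\|^2\\
 &\le2u_{k-1}F_{k-1}+\tfrac12\|z_{k-1}-x_*\|^2\ \le\ \tfrac12\|x_*\|^2 .
\end{align*}
The second line uses \eqref{C:A}, $F_{k-1}\ge0$ and Lemma~\ref{L:potential}.
\end{proof}

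\section{A Matching Lower Bound}\label{S:lower}

For $r\ge1$, consider the one-sided Huber function
\[
 \varphi_r(s)=\begin{cases}-s,& s\le r-1,\\[2pt]
 \frac12(s-r)^2-r+\frac12,& s\ge r-1,\end{cases}
 \qquad\text{and let}\quad f_r(x)=L\,\varphi_r(\ip x\nu).
\]
Then $f_r\in\mathcal F_L(\real^d)$, its minimal value is $L(\frac12-r)$, and its optimal set is at
distance $r$ from the origin.

Given a method $\cA$, start it at $x_0=0$ and answer its queries according to the linear function
$-L\ip x\nu$. This is legitimate, since any finite number of these answers agree with $f_r$ for
large $r$. For the resulting points, put
\[
 s_k=\ip{x_k}\nu,\qquad M_k=1+\max_{0\le i\le k}s_i .
\]
If $r\ge M_{k-1}$, the answers at $x_0,\dots,x_{k-1}$ are those of $f_r$. The method then
generates the same point $x_k$ when applied to $f_r$. The next lemma is the counterpart for
function values of \cite[Lemmas 1 and 2]{VG}.

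\begin{lemma}\label{L:lower}
Let $k\ge1$ and $\theta>0$. If $\eps_k(\cA)\le1/(2\theta^2)$, then
\[
 M_k\le\Big(1+\frac1\theta\Big)M_{k-1}+1\qquad\text{and}\qquad\theta^2-\theta\le2M_{k-1}.
\]
\end{lemma}

\begin{proof}
Let $\sigma=(1+1/\theta)M_{k-1}$. First take $r=M_{k-1}$. If $s_k>r$, the error on $f_r$ is
$\frac L2(s_k-r)^2$, and the hypothesis gives $s_k-r\le r/\theta$. In either case $s_k\le\sigma$,
which proves the first inequality.

Next take $r=2\sigma+1$. Since $\varphi_r(s)\ge-s$, the error on $f_r$ is at least
$L(r-\frac12-\sigma)=Lr/2$. The hypothesis now gives $\theta^2\le r$, that is,
$\theta^2-1\le2M_{k-1}(\theta+1)/\theta$. Multiplying by $\theta/(\theta+1)$ proves the second
inequality.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}\label{T:main}
Let $d\ge1$ and $1\le N\le\infty$, and let $\theta_k\ge1$ for $1\le k\le N$. Attainability refers
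to deterministic methods that are not given $R$, as in Section~\ref{S:problem}.
\begin{enumerate}
\item[(i)] If $(\theta_k)$ is attainable in $\real^d$, then \eqref{C:A} holds.
\item[(ii)] If \eqref{C:A} and \eqref{C:B} hold, then
$\eps_k(\mathrm{TGM})=1/(2\theta_k^2)$ for all $1\le k\le N$.
\item[(iii)] If $\theta_k\ge t_k$ for all $1\le k\le N$, then \eqref{C:B} holds. Such a sequence
is therefore attainable in $\real^d$ if and only if it satisfies \eqref{C:A}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $M_0=u_0$, so the first inequality of Lemma~\ref{L:lower} gives $M_k\le u_k$ by
induction. The second inequality then gives \eqref{C:A}.

(ii) The upper bound is Theorem~\ref{T:upper}. By Lemma~\ref{L:W}, Algorithm TGM has $s_i=u_i-1$
for all $i$. Thus $M_{k-1}=u_{k-1}$ and $s_k=(1+1/\theta_k)u_{k-1}$. On $f_r$ with $r=u_{k-1}$, the
error at $x_k$ is exactly $Lr^2/(2\theta_k^2)$.

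(iii) If $u_{k-1}\le t_{k-1}^2$, then $u_k\le(1+1/t_k)t_{k-1}^2+1=t_k^2$. By induction
$u_k\le t_k^2$ for all $k$. Hence $\theta_k^2-\theta_k\ge t_k^2-t_k=t_{k-1}^2\ge u_{k-1}$.
\end{proof}

Some restriction on the targets is needed for \eqref{C:A} to be sufficient. The pair
$(\theta_1,\theta_2)=(1,3)$ satisfies \eqref{C:A} and asks for $\eps_2\le1/18$. For $d\ge3$,
however, the least possible value of $\eps_2$ is that of OGM, about $1/16.16$ \cite{Drori}. We
leave open the description of the attainable sequences that violate \eqref{C:B}.

\section{Optimal Step Sizes without a Horizon}\label{S:best}

\subsection{A Lexicographically Optimal Algorithm}

OGM makes \eqref{C:A} tight once, at its last step. Theorem~\ref{T:main} allows us to make it
tight at every step. Define
\[
 \hat\theta_0=1,\qquad \hat\theta_k=\frac{1+\sqrt{5+4\hat\theta_{k-1}^2}}2,
 \qquad\text{so that}\quad\hat\theta_k^2-\hat\theta_k=\hat\theta_{k-1}^2+1 .
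\]
For comparison, recall that FGM is obtained from the scheme TGM by taking $\theta_k=t_k$ and
replacing step (b) with $z_k=x_0-\frac1L\sum_{j\le k}t_jf'(x_j)$, see \cite{KF17}. After $k$ oracle
calls it has produced $y_{k-1}$ and $x_k$. In the terminology of \cite{DT}, these belong to its
main and auxiliary sequences, respectively.

\begin{theorem}\label{T:lex}
Let $\hat\cA$ be Algorithm TGM with the targets $(\hat\theta_k)_{k\ge1}$. For all $d\ge1$ and
$k\ge1$:
\begin{enumerate}
\item[(i)] $\eps_k(\hat\cA)=1/(2\hat\theta_k^2)$.
\item[(ii)] Any method $\cA$ as in Section~\ref{S:problem} with
$\eps_i(\cA)\le\eps_i(\hat\cA)$ for $1\le i<k$ has $\eps_k(\cA)\ge\eps_k(\hat\cA)$.
\item[(iii)] The worst-case errors of FGM at $x_k$ and at $y_{k-1}$, normalized as in
\eqref{E:eps}, are both strictly larger than $\eps_k(\hat\cA)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By induction, $\hat\theta_k\ge t_k$. If $2u_{k-1}=\hat\theta_{k-1}^2+1=\hat\theta_k^2-\hat\theta_k$,
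which is true for $k=1$, then \eqref{E:u} gives $2u_k=\hat\theta_k^2+1$. Thus \eqref{C:A} holds
with equality for all $k$, and (i) follows from Theorem~\ref{T:main}. If (ii) failed, a sequence
$(\hat\theta_1,\dots,\hat\theta_{k-1},\theta)$ with $\theta>\hat\theta_k$ would be attainable. Such
a sequence violates \eqref{C:A}.

For (iii), run FGM on the linear function of Section~\ref{S:lower}. Then $y_k=(s_k+1)\nu$ and
$z_k=t_k^2\nu$, so
\[
 s_k=\Big(1-\frac1{t_k}\Big)(s_{k-1}+1)+\frac{t_{k-1}^2}{t_k}.
\]
Induction gives $s_{k-1}+1\le s_k\le t_{k-1}^2$. The numbers $D_k=2s_k+1-t_k^2$ satisfy $D_0=0$
and $D_k=(1-1/t_k)(D_{k-1}+1)$, so $D_k<k$ for $k\ge1$. Now take $r=2s_k+1$, which is at least
$M_{k-1}$ and less than $t_k^2+k$. On $f_r$, the errors at both $x_k$ and $y_{k-1}$ are at least
$Lr/2$. Both normalized errors thus exceed $1/(2(t_k^2+k))$. On the other hand,
$\hat\theta_k^2=\hat\theta_{k-1}^2+1+\hat\theta_k$ and $\hat\theta_k\ge t_k$ give
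$\hat\theta_k^2\ge t_k^2+k$ by induction.
\end{proof}

Figure~\ref{F:table} shows the size of the gain. Each of its first three columns describes one
run of one method. The last column requires a different method in each row.

\begin{figure}[h]
\centering
\begin{tabular}{rcccc}
$k$ & OGM with $N>k$ & FGM & $\hat\cA$ & OGM with $N=k$\\ \hline
1 & 5.24 & 6.00 & 8.00 & 8.00\\
2 & 9.62 & 11.13 & 15.58 & 16.16\\
3 & 15.12 & 17.35 & 24.60 & 26.53\\
4 & 21.71 & 24.66 & 34.96 & 39.09\\
5 & 29.38 & 33.03 & 46.61 & 53.80\\
10 & 83.54 & 90.69 & 123.23 & 159.07
\end{tabular}
\caption{Values of $1/\eps_k$; larger is better. The column for $\hat\cA$ is $2\hat\theta_k^2$.
The other columns are from \cite[Table 1]{KF17}.}\label{F:table}
\end{figure}

\subsection{Asymptotic Limits on the Improvement}

A target $\theta_k>t_k$ reduces $u_k$, and with it all later possibilities. To quantify this,
suppose $\theta_k\ge t_k$ for all $k$, and set
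\[
 \pi_k=\prod_{i=1}^k\frac{1+1/\theta_i}{1+1/t_i}\le1,\qquad v_k=\frac{u_k}{\pi_kt_k^2}.
\]
Recursion \eqref{E:u} becomes $v_k=(1-t_k^{-2})v_{k-1}+t_k^{-2}\pi_k^{-1}$, with $v_0=1$. It
follows by induction that
\begin{equation}\label{E:pi}
 1\le\frac{u_k}{\pi_kt_k^2}\le1+\sum_{i=1}^k\frac{\pi_i^{-1}-1}{t_i^2}.
\end{equation}

The next theorem places no condition on any finite number of initial iterates.

\begin{theorem}\label{T:series}
Let $d\ge1$ and $\delta_k\in[0,1)$, and consider the property
\begin{equation}\label{E:eventual}
 \eps_k(\cA)\le\frac{2(1-\delta_k)}{k^2}\qquad\text{for all sufficiently large }k .
\end{equation}
\begin{enumerate}
\item[(i)] If a method as in Section~\ref{S:problem} satisfies \eqref{E:eventual}, then
$\sum_k\delta_k/k<\infty$. In particular, every such method has
$\limsup_kk^2\eps_k(\cA)\ge2$.
\item[(ii)] If $\sum_k\delta_k/k<\infty$ and $\limsup_k\delta_k<\frac12$, then some method in FO
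satisfies \eqref{E:eventual}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For large $k$, apply Lemma~\ref{L:lower} with $\theta=k/(2\sqrt{1-\delta_k})$. Here
$\theta\ge k/2$ and $1/\theta\le(2-\delta_k)/k$. We obtain $M_{k-1}\ge k(k-2)/8$ and
\[
 \ln M_k-\ln M_{k-1}\le\frac1\theta+\frac1{M_{k-1}}\le\frac{2-\delta_k}k+\frac8{k(k-2)} .
\]
Summing up to $K$ gives $\sum_{k\le K}\delta_k/k\le2\ln K-\ln M_K+O(1)$. The right side is
bounded above because $M_K\ge(K^2-1)/8$. The last assertion follows by taking $\delta_k$ constant.

(ii) Let $\theta_k=t_k$ for $k<n$ and $\theta_k=t_k/\sqrt{1-\delta_k}$ for $k\ge n$, with $n$ to be
chosen. For $k<n$ we have $\theta_k^2-\theta_k=u_{k-1}$. For $i\ge n$, the $i$-th factor of
$\pi_k$ is at least $1-\delta_i/t_i$. Hence $\pi_k\ge1-2\sum_{i\ge n}\delta_i/i$ for all $k$. By
\eqref{E:pi}, for $k\ge n$,
\[
 \frac{\theta_k^2-\theta_k}{2u_{k-1}}\le
 \frac{t_k^2}{t_{k-1}^2}\cdot\frac1{2(1-\delta_k)\pi_{k-1}} .
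\]
As $n\to\infty$, the supremum of the right side over $k\ge n$ tends to
$1/(2-2\limsup_k\delta_k)<1$. So \eqref{C:A} holds if $n$ is large. Theorem~\ref{T:main} then
gives $\eps_k(\mathrm{TGM})=(1-\delta_k)/(2t_k^2)\le2(1-\delta_k)/k^2$ for $k\ge n$.
\end{proof}

For example, an eventual relative gain of $1/(\ln k)^2$ over $2LR^2/k^2$ is possible, and one of
$1/\ln k$ is not. In view of \eqref{E:nes}, the least possible value of
$\limsup_kk^2\eps_k(\cA)$ is exactly $2$, and FGM attains it.

We finish with the question of how much of the factor two found in \cite{DT} survives when it is
required at each of the first $N$ iterates.

\begin{theorem}\label{T:uniform}
Let $\Gamma_N$ be the supremum of all $\Gamma\ge1$ for which some method as in
Section~\ref{S:problem} has $\eps_k(\cA)\le1/(2\Gamma t_k^2)$ for $k=1,\dots,N$. Then $\Gamma_N$
does not depend on $d$, and
\[
 \Gamma_N=1+\frac{1+o(1)}{\log_2N}\qquad(N\to\infty).
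\]
\end{theorem}

\begin{proof}
Independence of $d$ follows from Theorem~\ref{T:main}(iii). Fix $c>0$, let $N$ be large, and put
$\eta=c/\ln N$ and $\theta_k=t_k/(1-\eta)$. These targets correspond to
$\Gamma=(1-\eta)^{-2}=1+2\eta+O(\eta^2)$. All estimates below are uniform in $k\le N$.

Since $\prod_{i=1}^k(1-1/t_i)=t_k^{-2}$ and $\sum_it_i^{-2}<\infty$, we have
$\sum_{i=1}^k1/(t_i+1)=2\ln(k+1)+O(1)$. Therefore
\[
 \pi_k=\prod_{i=1}^k\Big(1-\frac\eta{t_i+1}\Big)=(k+1)^{-2\eta}\big(1+O(\eta)\big).
\]
As $\eta\ln(k+1)$ is bounded, $\pi_k^{-1}-1=O(\eta\ln(k+2))$. The sum in \eqref{E:pi} is thus
$O(\eta)$, and $u_k=t_k^2(k+1)^{-2\eta}(1+O(\eta))$. Moreover,
$\theta_k^2-\theta_k=t_{k-1}^2(1+O(\eta))$. Consequently,
\[
 \max_{1\le k\le N}\frac{\theta_k^2-\theta_k}{2u_{k-1}}
 =\frac{N^{2\eta}}2\big(1+O(\eta)\big)\longrightarrow\frac{e^{2c}}2 .
\]
By Theorem~\ref{T:main}(iii), for large $N$ the targets are attainable if $2c<\ln2$, and are not
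attainable if $2c>\ln2$. Hence $(\Gamma_N-1)\ln N\to\ln2$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{L:kernel}}

Treating each coordinate separately, we may assume that the $\xi_j$ are real numbers. Replacing
$(u_j,a,b)$ by $(u_j/u_n,au_n,bu_n)$ leaves $H$ unchanged and multiplies the sum by a positive
constant. We may therefore also assume that $u_n=1$ and $a,b\in[0,\frac12]$. Denote the sum by
$S$.

\paragraph{A change of variables}
Let $p_j=1/u_j$. These are distinct points of $[1,\infty)$. For $p>0$, define
\[
 \omega(p)=\frac{(p-a)(p-b)}p=p-a-b+\frac{ab}p .
\]
On $[1,\infty)$ we have $\omega>0$, $\omega'=1-ab/p^2>0$ and $\omega'''=-6ab/p^4\le0$. Moreover,
\[
 \frac{u_j}{(1-au_j)(1-bu_j)}=\frac1{\omega(p_j)},\qquad
 p_ip_jH_{ij}=p_j^2-(p_j-p_i)_+^2 .
\]
With $c_j=\xi_j/(p_j\omega(p_j))$, it follows that
\[
 S=\sum_{i=0}^nc_i\,\omega(p_i)V(p_i),\qquad\text{where}\quad
 V(p)=\sum_{j=0}^nc_j\big(p_j^2-(p_j-p)_+^2\big).
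\]
The function $V$ is continuously differentiable and piecewise quadratic. It vanishes at $0$ and
is constant for large $p$. Its second derivative jumps by $2c_i$ at $p_i$ and is locally constant
elsewhere.

\paragraph{Reduction to a boundary term}
Away from the points $p_i$, put
\[
 \Phi=2\omega VV''-\omega(V')^2-2\omega'VV'+\omega''V^2 .
\]
Since $V'''=0$ there, differentiation gives
\[
 \Phi'=-3\omega'(V')^2+\omega'''V^2,
\]
which is nonpositive for $p>1$. At $p_i$, the function $\Phi$ jumps by $4c_i\omega(p_i)V(p_i)$, so
its jumps add up to $4S$. For large $p$ we have $\Phi=2abV^2/p^3$, which tends to $0$. Writing
$\Phi(1-)$ for the limit from the left, we conclude that
\[
 -\Phi(1-)=4S+\int_1^\infty\Phi'(p)\,dp\le4S .
\]

\paragraph{The sign of the boundary term}
On $[0,1]$, the function $V$ is a quadratic with $V(0)=0$. Hence $V''(1-)=2(V'(1)-V(1))$. Put
$X=V'(1)-2V(1)$ and $Y=V(1)$. Substituting in $\Phi$ gives
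\begin{equation}\label{E:boundary}
 -\Phi(1-)=\omega(1)X^2+2\omega'(1)XY+\big(4\omega'(1)-\omega''(1)\big)Y^2 .
\end{equation}
Let $P=ab\in[0,\frac14]$. Then $\omega'(1)=1-P$ and $4\omega'(1)-\omega''(1)=4-6P>0$, while
\[
 \omega(1)=\tfrac12-P+\tfrac12(1-2a)(1-2b)\ge\tfrac12-P>0 .
\]
The determinant of the quadratic form \eqref{E:boundary} is therefore at least
\[
 (\tfrac12-P)(4-6P)-(1-P)^2=1-5P+5P^2\ge\tfrac1{16}.
\]
So the form is positive definite, and $4S\ge-\Phi(1-)\ge0$. \qed

\begin{thebibliography}{99}
\small

\bibitem{AST} A.~d'Aspremont, D.~Scieur and A.~Taylor. Acceleration methods.
\emph{Found. Trends Optim.}, 5(1--2):1--245, 2021.

\bibitem{Drori} Y.~Drori. The exact information-based complexity of smooth convex minimization.
\emph{J. Complexity}, 39:1--16, 2017.

\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex
minimization: a novel approach. \emph{Math. Program.}, 145:451--482, 2014. Numbering follows the
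arXiv version of June 2012.

\bibitem{GJP} B.~Grimmer, S.~Jo and C.~Park. On minimax optimality and uniqueness of fixed-step
first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.

\bibitem{GSW} B.~Grimmer, K.~Shu and A.~L. Wang. Beyond minimax optimality: a subgame perfect
gradient method. arXiv:2412.06731, 2024.

\bibitem{KF16} D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex
minimization. \emph{Math. Program.}, 159:81--107, 2016.

\bibitem{KF17} D.~Kim and J.~A. Fessler. On the convergence analysis of the optimized gradient
method. \emph{J. Optim. Theory Appl.}, 172:187--205, 2017. Numbering follows arXiv:1510.08573.

\bibitem{KF18} D.~Kim and J.~A. Fessler. Generalizing the optimized gradient method for smooth
convex minimization. \emph{SIAM J. Optim.}, 28:1920--1950, 2018.

\bibitem{KS} G.~Kornowski and O.~Shamir. Open problem: anytime convergence rate of gradient
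descent. In \emph{Conference on Learning Theory}, PMLR 247:5335--5339, 2024.

\bibitem{Nes83} Yu.~Nesterov. A method of solving a convex programming problem with convergence
rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27:372--376, 1983.

\bibitem{NesBook} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{PPR} C.~Park, J.~Park and E.~K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient
methods. \emph{Appl. Math. Optim.}, 88:77, 2023.

\bibitem{Peppy} J.~J. Suh, T.~Yoon, E.~D.~H. Nguyen, B.~Ying and S.~Ma. Peppy: an AI-assisted
workflow for tight convergence analysis of optimization algorithms. arXiv:2609.35762, 2026.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx and F.~Glineur. Smooth strongly convex interpolation
and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345,
2017.

\bibitem{TFZH} C.-E. Tsai, I.~Fatkhullin, L.~Zhang and N.~He. Lower bounds for anytime
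acceleration of gradient descent. arXiv:2607.02053, 2026.

\bibitem{VG} P.~Vernimmen and F.~Glineur. Can acceleration in gradient-norm minimization be
anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.

\bibitem{ZG} A.~Zoll and B.~Grimmer. A complete characterization of optimal subgradient methods
for Lipschitz convex minimization. arXiv:2607.19240, 2026.

\end{thebibliography}

\end{document}
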